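\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\ep}{\epsilon}
\newcommand{\val}{\mathsf{Val}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Bias}{\mathsf{Bias}}
\newcommand{\Rare}{\mathsf{Rare}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{The Complexity of Policy Iteration under Nearly Arbitrary Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the transition graph of a Markov Decision Process can make Howard's
Policy Iteration slow almost regardless of the numbers placed on it. For every
$\ep\in(0,1/2]$ we construct graphs with $N$ states and at most two actions per
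state on which the algorithm takes $2^{\Omega(\ep\sqrt{N/\log(1/\ep)})}$
iterations under the reachability criterion, for every choice of transition
probabilities in $[\ep,1-\ep]$ and from almost every initial policy. Thus a
superpolynomial bound survives perturbations of radius $1/2-N^{-a}$ for any
$a<1/2$. We also prove that no such bound survives radius $1/2-(\log N)/N$. The
previous bound, due to Christ and Yannakakis, was $2^{\Omega(N^{1/3})}$ at radius
$1/N$. For the total and average reward criteria we obtain $2^{\Omega(\sqrt N)}$
iterations with every reward perturbed as well, and the same bound in expectation
when the rewards, the probabilities and the initial policy are all drawn at random.
\end{abstract}

\section{Introduction}

A \emph{Markov Decision Process} (MDP) models an agent who steers a random system.
At each state the agent picks an action, collects its reward, and moves to a random
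next state. The goal is a \emph{policy}, one action per state, that maximizes the
total reward, the long-run average reward, or the probability of reaching a target.
See \cite{Put94} for background.

The standard method is Howard's \emph{Policy Iteration} \cite{How60}, also called
\emph{Greedy PI}. It repeatedly evaluates the current policy and moves every state
to the action that looks best under these values. It usually stops quickly, and it
is strongly polynomial for discounted MDPs with a fixed discount factor \cite{Ye11}.
Its worst case is exponential. Fearnley \cite{Fea10} proved this by adapting
Friedmann's lower bound for parity games \cite{Fri11}, and Hollanders, Delvenne and
Jungers \cite{HDJ12} extended it to discount factors close to 1. Recently Zhong and
Ye \cite{ZY26} obtained exponential bounds for deterministic MDPs, with two actions
per state in the discounted case. All these instances have carefully chosen
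numerical parameters.

Smoothed analysis \cite{ST04} asks whether such behavior persists when the
parameters are perturbed. Christ and Yannakakis \cite{CY23} showed that it does.
They gave an MDP with $N$ states on which Greedy PI, started at a specified policy,
takes $2^{\Omega(N^{1/3})}$ iterations under the total and average reward criteria,
however the nonzero rewards and probabilities are changed by up to $1/N$. They asked
whether perturbations of constant size make the expected running time polynomial,
and whether a robust lower bound holds for reachability. Later work found other
algorithms that have polynomial smoothed complexity on deterministic games
\cite{LS24,LS26,ACL26}. We know of no published improvement of the lower bound.

How large can the perturbations be? Radius $1/2$ is a natural ceiling, since at that
radius a transition can be erased from any probabilistic action. For Simple PI, which
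switches one state at a time, the ceiling is attained: there is a graph on which it
takes exponential time for all probabilities in $(0,1)$ \cite[Section 5.1]{CY23}.
This paper studies how close Greedy PI comes to the ceiling.

\subsection{Our Results}

Our main result (Theorem~\ref{thm:main}) concerns reachability MDPs with at most two
actions per state, in which every probabilistic action is a coin toss. We construct a
graph with $O(n)$ decision states and $N=O(n^2\ep^{-2}\log(1/\ep))$ states in total,
on which Greedy PI takes more than $2^n$ iterations for \emph{every} choice of
probabilities in $[\ep,1-\ep]$. This holds from all but a $2^{-n}$ fraction of the
initial policies, and after $2^n$ iterations the policy is still more than $0.4$ away
from optimal at some state.

In other words, fair coins may be perturbed with radius $1/2-\ep$. For any constant
radius below $1/2$ the bound is $2^{\Omega(\sqrt N)}$, which settles both questions
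above. The bound remains superpolynomial at radius $1/2-(\log^2 N)/\sqrt N$. The same
construction gives $2^{\Omega(\sqrt{N\log N})}$ at the radius $1/N$ of \cite{CY23},
and $2^{\Omega(N)}$ when probabilities are perturbed by an arbitrary fixed factor
(Corollary~\ref{cor:other}).

In the other direction, we show that Greedy PI cannot reach the ceiling. On every
stopping graph of this kind, some probabilities in $[\ep,1-\ep]$ make it finish in
$O(N^2\log(1/\ep)\,8^{\ep N})$ iterations (Theorem~\ref{thm:limit}). This is
polynomial at $\ep=(\log N)/N$. So the largest radius that admits a superpolynomial
robust bound is $1/2-N^{-\Theta(1)}$.

For the total and average reward criteria, the $2^{\Omega(\sqrt N)}$ bound holds even
if the zero rewards are perturbed too (Theorem~\ref{thm:reward}). It also holds in
expectation when nothing but the graph is chosen adversarially
(Theorem~\ref{thm:random}). For instance, the probabilities may be uniform on
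$(0,1)$, the rewards standard Gaussian, and the initial policy uniform.

\subsection{Outline of proof techniques}

We make Greedy PI simulate a binary counter. Each bit is a cycle that the algorithm
would gain by closing. A \emph{clock} keeps the cycle open by offering a different
best exit in each iteration, and the less significant bits are released first. This
scheme, including the use of binary out-degree, is due to Friedmann \cite{Fri11}.
Cycles with a tiny escape probability were used for the same purpose in
\cite{Fea10,CY23}.

The new part is an implementation in which no two quantities have to be even
approximately equal. The counter consists of nested \emph{levels}, and everything
inside a level can leave it only through two vertices. The comparisons made inside
therefore depend only on which of the two has greater value. Each level hands the
next one a choice between two vertices and a random mixture of them, a device taken
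from Melekopoglou and Condon \cite{MC94}. Setting a bit reverses the order of all
deeper pairs for exactly one iteration, and this resets the less significant bits
and the clock. A separate \emph{starter} holds the whole counter in reverse for the
first few iterations, which erases the effect of the initial policy.

All we need from the probabilities is that some are at most $1/4$ and that others
are much smaller still. A chain of coins, as in \cite{MC94,CY23}, provides this
however its coins are biased. Our analysis tolerates small errors in all
comparisons, and we use this slack to add arbitrary rewards.

For the upper bound we let the agent choose the bias of each coin, as in
bounded-parameter MDPs \cite{GLD00}. An optimal choice can be made to lead to a sink
quickly. The classical comparison with value iteration \cite{Put94,LDK95} then
applies.

\medskip
\noindent\textbf{Organization of the paper.}
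Section~2 fixes the model. Section~3 proves the main theorem. Section~4 treats
rewards and random instances, Section~5 proves the limit on the radius, and
Section~6 lists what remains open.

\section{Preliminaries}

We describe an MDP by a directed graph whose $N$ vertices are its states. A
\emph{sink} has no actions. A \emph{decision vertex} has one deterministic action for
each successor; it has two successors, except in Section~5, where any number is
allowed. A \emph{random vertex} has a single action, which leads to one of two
successors at random. A policy selects a successor at every decision vertex, and so
defines a random walk. The graph is \emph{stopping} if, under every policy, the walk
from every vertex reaches a sink with probability 1. As long as all probabilities are
positive, this does not depend on their values.

Under the \emph{reachability} criterion there are two sinks, $\zero$ and $\one$. The
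value $V(x)$ of a vertex under a policy is its probability of reaching $\one$, and
the \emph{appeal} of an action is the expected value of the next vertex. If the walk
from $x$ reaches $\{a,a'\}$ with probability 1, and reaches $a$ first with
probability $h$, then
\begin{equation}\label{eq:affine}
V(x)=V(a')+h\cdot\bigl(V(a)-V(a')\bigr).
\end{equation}

Under the \emph{total reward} criterion every action has a reward. The value
$\val(x)$ is the expected sum of rewards until a sink is reached, and the appeal of
an action includes its own reward. For the \emph{average reward} criterion, sinks are
absorbing with reward zero. On a stopping graph all gains are then zero and biases
equal total rewards, so Greedy PI makes the same switches under the two reward
criteria \cite{Fea10,CY23}.

In one iteration of Greedy PI, every decision vertex moves to an action of greatest
appeal, keeping its current action if that is one. We regard a run as an infinite
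sequence of policies that is constant from the first optimal policy on. We use two
standard facts about stopping MDPs \cite{Put94}. First, some policy maximizes all
values at once, and a policy does so exactly when every vertex selects an action of
greatest appeal. Second, after an iteration the value of each vertex is at least its
greatest appeal before the iteration. In particular, values never decrease.

\paragraph{Perturbation model.}
As in \cite{CY23}, perturbations preserve the graph. A perturbation of \emph{radius}
$\sigma$ changes each probability by at most $\sigma$, so that the probabilities of
each action still sum to 1. A bound is \emph{robust} if it holds for all such
perturbations. We analyze a slightly larger class of sequences than the runs of
Greedy PI.

\begin{defin}
Let $\mu>0$. Under a given policy, $a$ \emph{beats} $a'$ if $V(a)>V(a')+\mu$. A
sequence of policies $\pi_0,\pi_1,\dots$ is \emph{$\mu$-greedy} if, whenever one
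successor of a decision vertex beats the other under $\pi_t$, the policy $\pi_{t+1}$
selects it. All other choices are unrestricted.
\end{defin}

\section{A robust lower bound for Greedy PI under the reachability criterion}

Sections 3.1--3.3 analyze a graph of linear size whose probabilities have two
different magnitudes. Section 3.4 builds these probabilities from arbitrary coins.

\subsection{Basic construction}

Fix $n\ge1$, and set $\ell=n+2$, $m=4n+2$, and $\tau_k=4(n-k)+3$ for $1\le k\le n$.
We write $\Dec(a,a')$ for a decision vertex with first successor $a$ and second
successor $a'$. We write $\Bias(a,a')$ and $\Rare(a,a')$ for random vertices with
these successors, called \emph{biased} and \emph{rare}.

\begin{defin}
Let $0<\delta\le1/4$, let $\eta=\delta^{7n+6}$, and let $0<\zeta\le\eta$. The
probabilities are \emph{admissible} if every biased vertex moves to its second
successor with a probability in $[\delta,1/4]$, and every rare vertex does so with a
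probability in $[\zeta,\eta]$. We put $\mu=\zeta\eta$.
\end{defin}

The graph $G_n$ consists of the two sinks and the following parts.

\paragraph{Starter.} Let $s_0$ denote $\one$, and for $1\le j\le\ell$ put
\[
z=\xi_{\ell+1}=\Bias(\zero,\one),\qquad
\xi_j=\Bias(\zero,\xi_{j+1}),\qquad
s_j=\Dec(\xi_j,s_{j-1}).
\]
Let $u_1$ denote $s_\ell$, and add $v_1=\Bias(z,u_1)$.

\paragraph{Levels.} For $1\le k\le n$, level $k$ consists of the vertices
\[
p_k=\Bias(y_k,v_k),\quad q_k=\Bias(v_k,u_k),\quad
u_{k+1}=\Dec(q_k,p_k),\quad v_{k+1}=\Bias(q_k,p_k)
\]
and of \emph{gate} $k$, which is the cycle
\begin{gather*}
y_k=\Dec(z,g_k),\qquad g_k=\Dec(d_{\tau_k},g_k^0),\qquad
g_k^0=\Dec(C_0,g_k^1),\\
g_k^1=\Dec(C_1,r_k),\qquad r_k=\Rare(y_k,u_k).
\end{gather*}

\paragraph{Clock.} Write $u=u_{n+1}$ and $v=v_{n+1}$. Let $d_0$, $b_{-1}$, $b_0$
denote $u$, $c_{-1}$, $c_0$ respectively, and put
\begin{align*}
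\theta_m&=\Rare(v,u), & \theta_j&=\Bias(v,\theta_{j+1}) &&(1\le j<m),\\
c_{-1}&=\Bias(u,v), & c_j&=\Bias(d_j,c_{j-1}) &&(0\le j\le m),\\
d_j&=\Dec(\theta_j,d_{j-1}), & b_j&=\Dec(b_{j-2},c_j) &&(1\le j\le m).
\end{align*}
The outputs of the clock are $C_0=b_m$ and $C_1=b_{m-1}$. The clock is acyclic, and
it can be left only through $u$ and $v$.

\medskip
Altogether $G_n$ has $14n+6$ decision vertices, $12n+9$ biased vertices and $n+1$
rare vertices. Until Section~3.4 we fix admissible probabilities and a $\mu$-greedy
sequence. The word ``next'' refers to the next policy in this sequence.

The \emph{front} of the starter is the largest $f\le\ell$ such that $s_1,\dots,s_f$
all select their second successors. The front of the clock is defined in the same way
from $d_1,\dots,d_m$. A policy is \emph{typical} if the front of the starter is less
than $n$. The typical policies form a $1-2^{-n}$ fraction of all policies. A policy
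is \emph{running} if the front of the starter is $\ell$ and every $y_k$ selects $g_k$.

Consider a running policy. The edges from $g_k,g_k^0,g_k^1$ to their first successors
are the \emph{timer exit}, \emph{exit 0} and \emph{exit 1} of gate $k$, in this
order. An exit is \emph{taken} if the policy selects it. The gate is \emph{closed} if
no exit is taken, and then all its vertices have value $V(u_k)$. Otherwise it is
\emph{open}, and $y_k$ leads deterministically to the clock vertex at its first taken
exit. Level $k$ is \emph{aligned} if either the gate is closed and $u_{k+1}$ selects
$p_k$, or the gate is open and $u_{k+1}$ selects $q_k$. We write
\[
\Delta_k=V(u_k)-V(v_k)\qquad(1\le k\le n+1).
\]

\paragraph{Invariant.}
A running policy satisfies the invariant for $B\subseteq[n]$ if the closed gates are
exactly those in $B$, every other gate takes its timer exit, all levels are aligned,
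and the front of the clock is 0. We read $B$ as a binary number whose most significant
bit is gate 1.

\paragraph{Phases.}
Let $k$ be the largest index outside $B$. We will show that the counter is incremented
in three phases.
\begin{enumerate}
\item For $\tau_k$ iterations the front of the clock advances, and the open gates are
kept open.
\item In three more iterations gate $k$ closes.
\item In one iteration all gates $j>k$ open and the front of the clock returns to 0.
\end{enumerate}

\subsection{Propositions}

\begin{proposition}\label{prop:visits}
$G_n$ is stopping. Under every policy and from every start, the expected number of
visits to any non-sink vertex is at most $1/\mu$.
\end{proposition}

\begin{proof}
Consider the event that the walk always moves from $r_k$ to $u_k$, and from $p_k$ and
$q_k$ to $v_k$. On this event, a walk that starts in a gate leaves it, and no gate is
entered from outside. The clock leads to $u$ or $v$. From $u_{k+1}$ or $v_{k+1}$ the
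walk reaches $v_k$ in two steps, and the starter is acyclic. So the walk reaches a
sink without repeating a vertex. The event constrains at most one move at a vertex
$r_k$ and at most one other move per level, so its probability is at least
$\zeta\delta^n\ge\mu$. Hence each visit to a vertex is the last one with probability
at least $\mu$.
\end{proof}

\begin{proposition}\label{prop:starter}
If the front of the starter is $f$, then next it is $\min(f+1,\ell)$. If $f<\ell$,
then $V(z)-V(u_1)\ge\delta^2$. If $f=\ell$, then $V(u_1)=1$, $V(z)\le1/4$ and
$\Delta_1\ge9/16$.
\end{proposition}

\begin{proof}
For $1\le j\le\ell$ we have $V(\xi_j)\le V(\xi_{j+1})/4$ and
$V(\xi_{j+1})\ge\delta^\ell$, so $\xi_{j+1}$ beats $\xi_j$. The vertices
$s_0,\dots,s_f$ have value 1 and beat every $\xi_j$. Thus every $s_j$ with
$1\le j\le f+1$ selects $s_{j-1}$ next. If $f+2\le\ell$, then
$V(s_{f+1})=V(\xi_{f+1})$, so $s_{f+2}$ selects $\xi_{f+2}$ next.

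If $f<\ell$, then $u_1$ leads deterministically to some $\xi_j$ with $j\le\ell$, so
$V(z)-V(u_1)\ge\frac34V(z)\ge\delta^2$. If $f=\ell$, then $V(u_1)=1$ and
$\Delta_1\ge\frac34(1-V(z))\ge9/16$.
\end{proof}

The following proposition is the source of the robustness. It determines the sign of
every $\Delta_k$ from the policy alone.

\begin{proposition}\label{prop:levels}
Under a running policy the following hold for $1\le k\le n$.
\begin{enumerate}[(a)]
\item $\Delta_{k+1}=\rho_k\Delta_k$, where $|\rho_k|\ge\delta^3$, and $\rho_k>0$
exactly when level $k$ is aligned. Hence $|\Delta_j|\ge\delta^{3n+1}$ for all
$j\le n+1$.
\item Let gate $k$ be closed. If $\Delta_k>0$, then next the gate is closed and
$u_{k+1}$ selects $p_k$. If $\Delta_k<0$, then next the gate takes all three exits and
$u_{k+1}$ selects $q_k$.
\item Let gate $k$ be open, let $\Delta_k>0$, and let $x$ be the clock vertex at its
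first taken exit. Then $u_{k+1}$ selects $q_k$ next, and
\[
V(x)+\mu<V(r_k)\le V(x)+\eta,\qquad V(x)\le V(u_k)-\tfrac34\Delta_k .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Under a running policy, the union of levels $k,\dots,n$ and the clock can be left only
through $u_k$ and $v_k$. Let $h_k(x)$ be the probability that the walk from $x$
reaches $u_k$ before $v_k$. On this union, \eqref{eq:affine} gives
$V(x)=V(v_k)+h_k(x)\Delta_k$. We have
\[
\delta\le h_k(q_k)\le\tfrac14,\qquad
\tfrac34h_k(y_k)\le h_k(p_k)\le(1-\delta)h_k(y_k).
\]
The walk from a clock vertex $x$ reaches $p_k$ or $q_k$ before it reaches $u_k$ or
$v_k$. Therefore
\begin{equation}\label{eq:hull}
h_k(x)\le\max\{h_k(p_k),h_k(q_k)\}\le1-\delta .
\end{equation}

If the gate is closed, then $h_k(y_k)=1$, so $h_k(p_k)-h_k(q_k)\ge1/2$. If it is open,
then $h_k(y_k)=h_k(x)$ for a clock vertex $x$, and \eqref{eq:hull} gives
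$h_k(p_k)\le(1-\delta)\max\{h_k(p_k),h_k(q_k)\}$. Since $h_k(q_k)>0$, the maximum must
be $h_k(q_k)$. In this case, then, $h_k(q_k)-h_k(p_k)\ge\delta^2$ and $h_k(x)\le1/4$.

The vertex $u_{k+1}$ selects one of $p_k,q_k$, while $v_{k+1}$ moves to the other with
probability at least $\delta$. Together with $\Delta_1\ge\delta$, this proves (a). It
also follows that $|V(p_k)-V(q_k)|\ge\delta^{3n+3}>\mu$, which gives the claims about
$u_{k+1}$ in (b) and (c).

In a closed gate, each of $g_k,g_k^0,g_k^1$ compares the value $V(u_k)$ with that of a
clock vertex $x$. The difference is $(1-h_k(x))\Delta_k$. By \eqref{eq:hull} it has
the sign of $\Delta_k$ and magnitude at least $\delta^{3n+2}>\mu$. This proves (b).

In (c) we have $V(u_k)-V(x)=(1-h_k(x))\Delta_k\ge\frac34\Delta_k$. Since $V(y_k)=V(x)$,
the difference $V(r_k)-V(x)$ equals $V(u_k)-V(x)$ times a probability in
$[\zeta,\eta]$. So it is at most $\eta$ and at least $\frac34\zeta\delta^{3n+1}>\mu$.
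\end{proof}

We turn to the clock. For a clock vertex $x$, let $h(x)$ be the probability of reaching
$u$ before $v$, so that $V(x)=V(v)+h(x)\Delta_{n+1}$. Put
$\kappa=\delta^{m+2}=\delta^{4n+4}\ge\eta$. Under a running policy,
Proposition~\ref{prop:levels}(a) gives
\begin{equation}\label{eq:tick}
\kappa\,|\Delta_{n+1}|\ge\delta^{7n+5}\ge4\eta>\eta+\mu .
\end{equation}
Thus a difference of $\kappa$ in $h$ decides a comparison, and it outweighs the
advantage of at most $\eta$ that $r_k$ has in Proposition~\ref{prop:levels}(c).

\begin{proposition}\label{prop:clockvalues}
Let the front of the clock be $f$.
\begin{enumerate}[(a)]
\item $h(d_j)=1$ for $j\le f$, and $h(d_j)\le\eta$ for $j>f$.
\item $3\kappa\le h(c_j)\le1-\kappa$ for all $j$.
\item For $0\le j\le f$ we have $h(c_j)\ge h(c_{j-1})+\kappa$, and $h(c_{-1})\ge3/4$.
\item For $j>f$ we have $h(c_j)\le h(c_{j-1})-\kappa$ and $h(c_j)\le1/2$.
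\end{enumerate}
\end{proposition}

\begin{proof}
If $j\le f$, then $d_j$ leads deterministically to $u$. Otherwise it leads to some
$\theta_i$, and $h(\theta_i)\le\eta$. This is (a).

We have $3/4\le h(c_{-1})\le1-\delta$, and $c_j$ moves to $c_{j-1}$ with probability at
least $\delta$. By induction, $h(c_j)\ge\frac34\delta^{j+1}$ and
$1-h(c_j)\ge\delta^{j+2}$, which gives (b).

Finally, $h(c_j)-h(c_{j-1})=\omega\,(h(d_j)-h(c_{j-1}))$ for some $\omega\ge3/4$. For
$j\le f$ this is at least $\frac34\delta^{j+1}\ge\kappa$. For $j>f$ it is at most
$-\frac34(3\kappa-\eta)\le-\kappa$, and moreover $h(c_j)\le\eta+1/4\le1/2$.
\end{proof}

Call the clock \emph{regular} if its front $f$ is 0, or if $f\ge1$ and $b_j$ selects
$c_j$ exactly for $1\le j<f$. In the second case, since $m$ is even, $C_{f\bmod2}$
leads deterministically to $c_{f-2}$ and the other output leads to $c_{f-1}$. So the
better output alternates with $f$:
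\begin{equation}\label{eq:alternate}
h(C_{(f+1)\bmod2})\ge h(C_{f\bmod2})+\kappa,\qquad h(C_{f\bmod2})\ge3/4 .
\end{equation}

\begin{proposition}\label{prop:clocksteps}
Consider a running policy. If $\Delta_{n+1}<0$, then the front of the clock is 0 next.
If $\Delta_{n+1}>0$ and the clock is regular with front $f<m$, then next it is regular
with front $f+1$.
\end{proposition}

\begin{proof}
If $\Delta_{n+1}<0$, then $\theta_1$ beats $u$, so $d_1$ selects $\theta_1$ next.

Let $\Delta_{n+1}>0$. For $1\le j\le f+1$, the vertex $d_{j-1}$ beats $\theta_j$. If
$f+2\le m$, then $d_{f+1}$ has the value of $\theta_{f+1}$, and
\[
V(\theta_{f+2})-V(\theta_{f+1})\ge\tfrac34h(\theta_{f+2})\Delta_{n+1}
\ge\tfrac34\zeta\delta^{m}\delta^{3n+1}>\mu .
\]
Hence the next front is $f+1$.

For the vertices $b_j$ we use Proposition~\ref{prop:clockvalues}. If $f=0$, then
$b_{j-2}$ leads to some $c_i$ with $-1\le i\le j-2$. This vertex beats $c_j$, by (d)
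if $i\ge0$, and by (c) and (d) if $i=-1$. So no $b_j$ selects $c_j$ next. Now let
$f\ge1$. For $j\le f$, the vertex $b_{j-2}$ leads to $c_{j-2}$, which $c_j$ beats. For
$j>f$, it leads to some $c_i$ with $i<f$, which beats $c_j$. So $b_j$ selects $c_j$
next exactly for $j\le f$.
\end{proof}

\subsection{Running the counter}

We first show that the starter establishes the invariant.

\begin{lemma}\label{lem:start}
If $\pi_0$ is typical, then the sequence reaches a policy that satisfies the invariant
for $B=\emptyset$, and all later policies are running.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:starter}, the front of the starter becomes $\ell$ at some
time $t_0\ge\ell-(n-1)=3$ and then stays there. Let $w(x)$ be the probability of
reaching $u_1$ before $z$. For $x\in\{z,u_1,v_1\}$, and for $x$ in a level or in the
clock, we have $V(x)=V(z)+w(x)(V(u_1)-V(z))$. The difference $V(u_1)-V(z)$ is at most
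$-\delta^2$ before time $t_0$ and at least $\delta^2$ from then on. Since
$\zeta\delta^{n+3}>\mu$, we obtain the following rule. If the two successors of a
decision vertex in a level or in the clock differ in $w$ by at least
$\zeta\delta^{n+1}$ at time $t$, then the vertex selects next the one with smaller $w$
if $t<t_0$, and the one with larger $w$ if $t\ge t_0$.

Under every policy, $w(p_k)$ and $w(q_k)$ are at least $\delta w(v_k)$. By induction,
$w(u_k),w(v_k)\ge\delta^k$. Hence $w(x)\ge\delta^{n+1}$ for every clock vertex $x$,
and $w(r_k)\ge\zeta\delta^n$. As $g_k$ leads deterministically to a clock vertex or to
$r_k$, we get $w(g_k)\ge\zeta\delta^{n+1}$, whereas $w(z)=0$. So every $y_k$ selects
$z$ at times $1,\dots,t_0$, and selects $g_k$ at all later times. In particular, all
policies after time $t_0$ are running.

While $y_k$ selects $z$, we have
\[
w(q_k)-w(p_k)\ge\tfrac34w(v_k)-\tfrac14w(v_k)\ge\tfrac12\delta^n,\qquad
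w(r_k)\le\eta\le\tfrac14\delta^{n+1}.
\]
So at times $2,\dots,t_0$, the vertex $u_{k+1}$ selects $p_k$ and $g_k^1$ selects
$r_k$. At times $3,\dots,t_0$, the vertex $g_k^0$ selects $g_k^1$.

At time $t_0$ we therefore have $w(g_k^0)=w(r_k)$. Also $w(u)=w(p_n)$, so
$w(\theta_1)-w(u)\ge\frac34(w(v)-w(u))\ge\frac9{32}\delta^n$. By the rule, at time
$t_0+1$ every gate takes its timer exit, every $u_{k+1}$ selects $q_k$, and $d_1$
selects $\theta_1$. This is the invariant for $B=\emptyset$.
\end{proof}

We say that a gate \emph{follows the clock at front $f$} if its exits are as in this
table. Such a gate is open.
\begin{center}
\begin{tabular}{ll}
$f=0$: & the timer exit is taken;\\
$f=1$: & exit 1 is taken;\\
$f=2$: & exit 0 is taken and the timer exit is not;\\
$f\ge3$: & exit $f\bmod2$ is taken and no other exit is.
\end{tabular}
\end{center}

\begin{lemma}\label{lem:wait}
Consider a running policy with $\Delta_1,\dots,\Delta_{n+1}>0$ whose clock is regular
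with front $f<\tau_j$. If gate $j$ follows the clock at front $f$, then next it follows
the clock at front $f+1$.
\end{lemma}

\begin{proof}
Write $d=d_{\tau_j}$. Since $f<\tau_j$, we have $h(d)\le\eta$. We use
Proposition~\ref{prop:levels}(c) and \eqref{eq:tick} throughout.

If $f=0$, then $V(r_j)\le V(d)+\eta$. The output $C_1$ leads to some $c_i$, so
$h(C_1)\ge3\kappa\ge h(d)+\kappa$. Thus $C_1$ beats $r_j$, and exit 1 is taken next.

Let $f\ge1$. Exit 0 or exit 1 is taken, so $g_j^0$ has the value of $C_0$ or $C_1$. By
\eqref{eq:alternate} it beats $d$, so the timer exit is not taken next.

If $f$ is odd, then $g_j^1$ has the value of $C_1$, which $C_0$ beats. So exit 0 is
taken next. If moreover $f\ge3$, then exit 1 is the first taken exit, so $r_j$ beats
$C_1$ and exit 1 is not taken next.

If $f$ is even, then exit 0 is the first taken exit. So $r_j$ beats $C_0$, and $C_1$
beats $r_j$. Whichever of the two $g_j^1$ selects, it beats $C_0$. Thus exit 1 is taken
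next and exit 0 is not.
\end{proof}

\begin{lemma}\label{lem:round}
Suppose that the invariant holds for $B\ne[n]$ and that all later policies are running.
Let $k$ be the largest index outside $B$. Then gate $k$ first closes after $\tau_k+3$
iterations, and after $\tau_k+4$ iterations the invariant holds for
$(B\cap[k-1])\cup\{k\}$.
\end{lemma}

\begin{proof}
Count time from the given policy. We show by induction that at each time
$f\le\tau_k+2$ the closed gates are those in $B$, all levels are aligned, the clock is
regular with front $f$, and every open gate $j$ with $f\le\tau_j$ follows the clock at
front $f$.

At such a time all $\Delta_j$ are positive. By Proposition~\ref{prop:levels}, closed
gates stay closed and every $u_{j+1}$ keeps its choice. Since $\tau_k+2<m$,
Proposition~\ref{prop:clocksteps} shows that the clock stays regular and advances.
Every open gate $j\ne k$ has $j<k$, hence $\tau_j\ge\tau_k+4$, so Lemma~\ref{lem:wait}
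applies to it. It remains to track gate $k$.

\paragraph{Phase 1.}
Lemma~\ref{lem:wait} applies to gate $k$ at all times $f<\tau_k$. As $\tau_k$ is odd
and at least 3, the gate takes only exit 1 at time $\tau_k$.

\paragraph{Phase 2.}
At times $\tau_k,\tau_k+1,\tau_k+2$, the vertex $d=d_{\tau_k}$ has $h(d)=1$. By
Proposition~\ref{prop:clockvalues}(b) it beats $C_0$ and $C_1$.
\begin{itemize}
\item At time $\tau_k$, both $g_k^0$ and $g_k^1$ have the value of $C_1$, and each of
$d$, $C_0$, $r_k$ beats $C_1$. So next the gate takes the timer exit and exit 0, but
not exit 1.
\item At time $\tau_k+1$, the first taken exit leads to $d$, so $r_k$ beats $d$, $C_0$
and $C_1$. The vertex $g_k^1$ has the value of $r_k$, while $g_k^0$ has the value of
$C_0$. So next the gate takes only the timer exit.
\item At time $\tau_k+2$, both $g_k^0$ and $g_k^1$ have the value of $r_k$, which again
beats $d$, $C_0$ and $C_1$. So next the gate is closed.
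\end{itemize}
This completes the induction.

\paragraph{Phase 3.}
At time $\tau_k+3$, gate $k$ is closed but $u_{k+1}$ still selects $q_k$, and all other
levels are aligned. By Proposition~\ref{prop:levels}(a), $\Delta_j>0$ for $j\le k$ and
$\Delta_j<0$ for $k<j\le n+1$. The next policy is therefore as follows.
\begin{itemize}
\item Each closed gate $j\le k$ stays closed, and $u_{j+1}$ selects $p_j$.
\item Each gate $j>k$ is closed now. Next it takes all its exits, and $u_{j+1}$ selects
$q_j$.
\item For each open gate $j<k$, the vertex $u_{j+1}$ selects $q_j$. The gate follows
the clock at the even front $\tau_k+3<\tau_j$, so $h(d_{\tau_j})\le\eta$ and $g_j^0$
selects $C_0$, where $h(C_0)\ge3/4$. Since $\Delta_{n+1}<0$, the vertex $d_{\tau_j}$
beats $g_j^0$. Hence the gate takes its timer exit.
\item The front of the clock is 0, by Proposition~\ref{prop:clocksteps}.
\end{itemize}
This is the invariant for $(B\cap[k-1])\cup\{k\}$.
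\end{proof}

\begin{theorem}\label{thm:basic}
Give $G_n$ any admissible probabilities. For every $\mu$-greedy sequence that starts at
a typical policy, there is a time $T\ge2^n$ such that $V(y_1)\le37/64$ under $\pi_T$
and $V(y_1)=1$ under $\pi_{T+1}$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:start} and~\ref{lem:round}, the sequence counts in binary from
$B=\emptyset$, spending at least 7 iterations on each increment. Gate 1 closes during
increment number $2^{n-1}$. Let $T$ be the time just before it closes. Then
$T\ge7(2^{n-1}-1)+\tau_1+2\ge2^n$. At time $T$,
Propositions~\ref{prop:starter} and~\ref{prop:levels}(c) give
$V(y_1)\le1-\frac34\cdot\frac9{16}=\frac{37}{64}$. At time $T+1$ we have
$V(y_1)=V(u_1)=1$.
\end{proof}

\subsection{Robust construction}

A \emph{chain} of length $L$ with successors $(a,a')$ consists of random vertices
$x_1,\dots,x_L$. Each $x_i$ moves either to $a$ or \emph{forward} to $x_{i+1}$, where
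$x_{L+1}=a'$. A chain entered at $x_1$ acts as one random vertex that moves to $a'$
with probability $Q$, the product of its forward probabilities. Replacing random
vertices by chains in this way changes neither the values of the original vertices nor
the run of Greedy PI.

Given $0<\lambda\le\Lambda$, call a chain of length $L$ \emph{good} if
$e^{-\Lambda L}\le Q\le e^{-\lambda L}$. For an integer $L_1\ge(\ln4)/\lambda$, put
\begin{equation}\label{eq:lengths}
L_2=\lceil(7n+6)L_1\Lambda/\lambda\rceil,\qquad
\delta=e^{-\Lambda L_1},\qquad \zeta=e^{-\Lambda L_2}.
\end{equation}
Let $H_n$ be obtained from $G_n$ by replacing every biased vertex by a chain of length
$L_1$ and every rare vertex by a chain of length $L_2$. It has
$O(n^2L_1\Lambda/\lambda)$ vertices. We have $e^{-\lambda L_1}\le1/4$ and
$e^{-\lambda L_2}\le\delta^{7n+6}$. Thus, \emph{if all chains of $H_n$ are good, they
induce admissible probabilities on $G_n$.}

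\begin{theorem}\label{thm:main}
For every $n\ge1$ and $\ep\in(0,1/2]$ there is a stopping graph with $14n+6$ decision
vertices, each with two actions, and $N=O(n^2\ep^{-2}\log(1/\ep))$ vertices in total,
with the following property. For every choice of the probabilities at its random
vertices in $[\ep,1-\ep]$, and from every policy in a fixed set containing a $1-2^{-n}$
fraction of all policies, Greedy PI takes more than $2^n$ iterations under the
reachability criterion. After $2^n$ iterations, some vertex of optimal value 1 still
has value less than $0.6$.
\end{theorem}

\begin{proof}
Take $H_n$ with $\lambda=\ep$, $\Lambda=\ln(1/\ep)$ and $L_1=\lceil2/\ep\rceil$. Every
chain of length $L$ satisfies $\ep^L\le Q\le(1-\ep)^L\le e^{-\ep L}$, so it is good. A
run of Greedy PI is $\mu$-greedy, and its values never decrease. Now apply
Theorem~\ref{thm:basic} to the typical policies.
\end{proof}

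The graph has only $2^{14n+6}$ policies, so in terms of the number of decision vertices
the exponent is optimal up to a constant factor. Theorem~\ref{thm:main} also applies
directly to the reward model of \cite{CY23}. Route the edges into $\one$ through one
new state whose only action has reward 1. This is then the only nonzero reward, and
perturbing it by less than 1 merely rescales the values.

\begin{corollary}\label{cor:other}
There are reachability MDPs with $N$ states and at most two actions per state on which
Greedy PI, from almost every initial policy, takes
\begin{enumerate}[(a)]
\item $2^{\Omega(\sqrt{N\log N})}$ iterations under every perturbation of radius $1/N$;
\item $2^{\Omega(N)}$ iterations under every perturbation that changes each probability
by a factor of at most $K$. Here $K\ge1$ is arbitrary and fixed in advance, and the
constant in the exponent does not depend on $K$.
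\end{enumerate}
\end{corollary}

\begin{proof}
For (a), let $N\ge16$. Give each biased vertex of $G_n$ the probability $3/16$, and put
$\delta=1/8$. Replace each rare vertex by a chain of length
$L=\lceil(7n+6)\ln8/\ln(N/3)\rceil$ with forward probabilities $2/N$. After
perturbation, $N^{-L}\le Q\le(3/N)^L\le\eta$, so the probabilities are admissible with
$\zeta=N^{-L}$. The graph has $O(n+n^2/\log N)$ vertices. Take
$n=\Theta(\sqrt{N\log N})$ and pad it with unreachable states.

For (b), use $G_n$ itself with $\delta=1/(4K^2)$ and $\zeta=\eta/K^2$. Give the biased
vertices probability $1/(4K)$ and the rare vertices probability $\eta/K$. Every allowed
perturbation is admissible, and $N=27n+18$.
\end{proof}

\section{Lower bounds under the total reward and average reward criteria}

We now allow an arbitrary reward on every action. We make these rewards negligible by
adding a part in which the walk spends a very long time.

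The \emph{trap} consists of random vertices $o_1,\dots,o_{L_3}$. Each $o_i$ moves
either back to $o_1$ or forward to $o_{i+1}$, where $o_{L_3+1}$ is a sink $\bot$. If
$Q_o$ is the product of the forward probabilities, then the walk from $o_1$ visits
$o_1$ an expected $1/Q_o$ times. Let $\widehat H_n$ consist of the trap and two copies
of $H_n$. In the first copy we replace $(\one,\zero)$ by $(o_1,\bot)$, and in the second
by $(\bot,o_1)$. Let $R=\val(o_1)$, which does not depend on the policy. Let $N'$ be
the number of vertices in the two copies, and let $S$ be the sum of the absolute values
of their rewards, of which there are at most $2N'$.

\begin{lemma}\label{lem:rewards}
Suppose that all chains in both copies are good and that $|R|>3S/\mu^2$. Consider the
first copy if $R>0$, and the second if $R<0$. If the initial policy is typical in this
copy, then Greedy PI takes more than $2^n$ iterations on $\widehat H_n$ under the total
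reward and average reward criteria.
\end{lemma}

\begin{proof}
Let $V$ denote the reachability values in this copy, viewed as $H_n$. For a vertex $x$
of $G_n$, let $F(x)$ be the expected reward collected from $x$ before leaving the copy.
A vertex of a chain is visited at most as often as the first vertex of that chain. So
Proposition~\ref{prop:visits} gives $|F(x)|\le S/\mu$.

In the first copy $\val(x)=R\,V(x)+F(x)$, and in the second $\val(x)=R(1-V(x))+F(x)$.
In either case, the appeals of the actions from a decision vertex to $a$ and $a'$
differ by $|R|(V(a)-V(a'))$, up to an error of at most $2S/\mu+S\le3S/\mu$. If $a$
beats $a'$, the first term exceeds the error. So the run restricted to this copy is
$\mu$-greedy. By Theorem~\ref{thm:basic}, the policy still changes at some time
$T\ge2^n$.
\end{proof}

\subsection{Arbitrary perturbations}

\begin{theorem}\label{thm:reward}
Fix $\ep\in(0,1/2]$. For every $n$ there is an MDP with $O(n^2)$ states, at most two
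actions per state, fair coins at all random vertices, and rewards in $\{0,1\}$, with
the following property. Perturb the probabilities by at most $1/2-\ep$, and perturb
every reward, zero or not, by at most $1-\ep$. Then from all but a $2^{-n}$ fraction of
the initial policies, Greedy PI takes more than $2^n$ iterations under the total reward
and average reward criteria.
\end{theorem}

\begin{proof}
Take $\widehat H_n$ with the parameters of Theorem~\ref{thm:main}, with reward 1 in the
trap and reward 0 elsewhere. After perturbation all chains are good, $S\le2N'$, and
$R\ge\ep/Q_o\ge\ep e^{\ep L_3}$. For fixed $\ep$ we have $N'=O(n^2)$ and
$\ln(1/\mu)=O(n)$. So some $L_3=O(n)$ ensures $R>3S/\mu^2$, and
Lemma~\ref{lem:rewards} applies to the first copy.
\end{proof}

\subsection{Random instances}

Let $\phi\ge1$. A \emph{$\phi$-random instance} on a graph is drawn as follows. The
probability at each random vertex has a density bounded by $\phi$ on $(0,1)$. Each
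reward has a density bounded by $\phi$ and expected absolute value at most $\phi$. The
initial policy is uniform. All these choices are independent, and the distributions may
differ from one parameter to another. Uniform probabilities with standard Gaussian
rewards give a $1$-random instance.

\begin{theorem}\label{thm:random}
Fix $\phi\ge1$ and one of the three criteria. There are stopping graphs with $N$
vertices and at most two actions per vertex such that, for every distribution of
$\phi$-random instances on them, Greedy PI takes $2^{\Omega(\sqrt N)}$ iterations in
expectation. There are also such graphs on which it takes
$2^{\Omega(\sqrt{N/\log N})}$ iterations with probability $1-o(1)$.
\end{theorem}

\begin{proof}
Put $\lambda=1/(4\phi)$ and $\Lambda=\ln(4\phi)+2\lambda$. A random variable $X$ with
density at most $\phi$ on $(0,1)$ satisfies
\[
\mathbb E[X]\le1-\frac1{2\phi}\le e^{-2\lambda},\qquad
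\mathbb E[X^{-1/2}]\le\phi\int_0^{1/\phi}x^{-1/2}\,dx=\sqrt{4\phi}.
\]
For a product $Q$ of $L$ independent such variables, Markov's inequality gives
\[
\Pr[Q>e^{-\lambda L}]\le e^{-\lambda L},\qquad
\Pr[Q<e^{-\Lambda L}]\le e^{-\Lambda L/2}(4\phi)^{L/2}=e^{-\lambda L}.
\]
The two copies in $\widehat H_n$ contain at most $46n$ chains, each of length at least
$L_1$. So the event $\mathcal G$ that all of them are good has probability at least
$(1-2e^{-\lambda L_1})^{46n}$. If $L_1$ is a sufficiently large constant, then
$\Pr[\mathcal G]\ge2^{-n/2}$ and $N'=O(n^2)$. If
$L_1=\lceil(2\ln n+2)/\lambda\rceil$, then $\Pr[\mathcal G]=1-O(1/n)$ and
$N'=O(n^2\log n)$.

In both cases $\ln(1/\mu)=O(nL_1)$ by \eqref{eq:lengths}. Put $M=6N'\phi n/\mu^2$, and
choose $L_3=O(nL_1)$ with $2M\phi\,e^{-\lambda L_3}\le1/n$. Then $N=O(N')$. The
following events do not involve the probabilities in the two copies, so they are
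jointly independent of $\mathcal G$.
\begin{itemize}
\item $S\le2N'\phi n$. By Markov's inequality this fails with probability at most $1/n$.
\item $Q_o\le e^{-\lambda L_3}$. This fails with probability at most
$e^{-\lambda L_3}\le1/n$.
\item $|R|>M$. Fix everything except the reward at $o_1$. Then $R$ is an affine
function of this reward with slope $1/Q_o$, so its density is at most $\phi Q_o$. Given
the previous event, $|R|\le M$ has probability at most $1/n$.
\item The initial policy is typical in both copies. This fails with probability at most
$2^{1-n}$.
\end{itemize}
When these events and $\mathcal G$ hold, Lemma~\ref{lem:rewards} gives more than $2^n$
iterations. This happens with probability $(1-O(1/n))\Pr[\mathcal G]$, and the two
choices of $L_1$ give the two claims. For reachability, use $H_n$ alone and apply
Theorem~\ref{thm:basic} directly.
\end{proof}

\section{A limit on the perturbation radius}

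Theorem~\ref{thm:main} cannot be extended to all probabilities in $(0,1)$, by our
construction or by any other.

\begin{theorem}\label{thm:limit}
Let $\ep\in(0,1/2]$. Consider any stopping graph with $N$ vertices and sinks
$\zero,\one$, whose random vertices have two successors. There is a choice of
probabilities in $[\ep,1-\ep]$ for which Greedy PI under the reachability criterion
takes $O(N^2\log(1/\ep)\,8^{\ep N})$ iterations from every initial policy.
\end{theorem}

\begin{proof}
Let $K=\lfloor1/\ep\rfloor\ge2$, so that $\ep\le1/K\le3\ep/2$. Consider the auxiliary
MDP in which the agent also chooses, at each random vertex, which successor receives
probability $1-1/K$; the other receives $1/K$. This MDP is stopping. Let $V^*$ be its
optimal values. Call an edge \emph{best} if it leads to a successor of greatest $V^*$.
The value $V^*$ does not decrease along a best edge, and it is constant along the best
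edges of a decision vertex.

We claim that every vertex has a path of best edges to a sink. Otherwise, among the
vertices with no such path, let $U$ be the set of those with greatest $V^*$. Best edges
from $U$ stay in $U$. At a random vertex of $U$, the better successor thus has the same
value as the vertex itself. So does the other successor, and hence both edges are best.
A policy that selects best edges therefore never leaves $U$, although the graph is
stopping. This proves the claim.

At each non-sink vertex, designate a best edge that begins a shortest such path. At
each random vertex, give this edge probability $1-1/K$. These are the probabilities we
choose. The designated edges at the decision vertices form a policy $\pi^*$. The vector
$V^*$ satisfies the value equations of $\pi^*$, and $\pi^*$ selects only best edges, so
it is optimal. Under $\pi^*$, the walk from any vertex reaches a sink within $N$ steps
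with probability at least
\[
\beta=(1-1/K)^N\ge4^{-N/K}\ge8^{-\ep N}.
\]

Let $V_t$ be the values after $t$ iterations of Greedy PI, and let $P^*$ be the
transition matrix of $\pi^*$, with absorbing sinks. Each new value is at least the
greatest old appeal, so $V_{t+1}\ge P^*V_t$. Hence
$0\le V^*-V_{t+1}\le P^*(V^*-V_t)$. Since $V^*-V_0$ is at most 1 and vanishes at the
sinks,
\[
\|V^*-V_{jN}\|_\infty\le(1-\beta)^j .
\]
Multiplied by $K$, the value equations of any policy form a nonsingular integer system
whose rows have $\ell_1$-norm at most $2K$. By Cramer's rule and Hadamard's inequality,
every value is a fraction with denominator at most $(2K)^N$. Two distinct values thus
differ by at least $(2K)^{-2N}$. So $V_{jN}=V^*$ as soon as $j>2N\ln(2K)/\beta$.
\end{proof}

\section{Conclusion}

The slow behavior of Greedy PI can be built into the transition graph. It then survives
almost any choice of probabilities and initial policy, as well as fully random rewards.
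A polynomial smoothed bound for this algorithm would therefore have to restrict or
perturb the graph itself, since no level of noise on the existing parameters suffices.

Two quantitative questions remain open. First, a superpolynomial bound for all
probabilities in $[\ep,1-\ep]$ exists at $\ep=(\log^2N)/\sqrt N$ and does not exist at
$\ep=(\log N)/N$. Where is the threshold? Second, for additive perturbations of constant
radius, our bound is exponential in the number of decision vertices but only
$2^{\Omega(\sqrt N)}$ in the total number of states, because every gate needs its own
chain of length $\Theta(n)$. Can $2^{\Omega(N)}$ be achieved at radii close to $1/2$?

\end{document}
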